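\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,times,float}
\floatstyle{ruled}
\newfloat{algorithm}{h}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\newcommand{\qed}{\mbox{\ \ \ }\rule{6pt}{7pt}}
\newenvironment{proof}{\par{\bf Proof:}}{\qed\par\medskip}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}

\title{Life-Long Learning of Monomials without Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that meets many conjunctions over its lifetime should profit if all of them are products of a few unknown monomials, or metafeatures. Finding such metafeatures is NP-hard, and the known efficient algorithms assume that each one is marked by an anchor variable or a small anchor set. We ask whether anchors are needed, and show that they are not. We give a deterministic polynomial-time algorithm that learns any $m$ conjunctions on $n$ variables, built from any $k$ metafeatures, with $O((m+n)k^2\log n)$ equivalence queries in total. The method extends to overcomplete representations: if each target uses $s$ out of polynomially many metafeatures, then for any fixed $\eta>0$ all but polynomially many targets cost $O(s^2n^{\eta})$ queries. The representation we learn is an inner product rather than a list of monomials. Some such change is necessary, since we also show that a learner holding at most $k^{2-\eta}$ monomials, and fewer than $n$, can be forced to start from scratch $2^{k^{\Omega(1)}}$ times, whatever its running time.
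\end{abstract}

\section{Introduction}

The promise of life-long learning is that tasks with a common structure get cheaper as the learner sees more of them. Balcan, Blum and Vempala~\cite{BBV} gave a simple nonlinear model in which to study this. A sequence of $m$ conjunctions on $n$ Boolean variables arrives online, and each is the product of some of $k\ll n$ hidden monomials, called metafeatures. In isolation a target costs about $n$ equivalence queries. With the metafeatures in hand it would cost about $k$.

Recovering metafeatures from the targets is the NP-hard set-basis problem. For this reason \cite{BBV} assume that each metafeature has an \emph{anchor}, a variable that occurs in no other metafeature. They then learn the whole sequence with $O(mk+n^3)$ queries, starting from scratch at most $n^2+k$ times. They also consider an overcomplete set $M$ of metafeatures, of which each target uses at most $s$. Here they assume that the use of each metafeature is signalled by an \emph{anchor set} of constant size, and obtain $O(ms\log n+n^2|M|)$ queries.

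A life-long learner, however, is never asked to name the metafeatures. It only has to learn the next target cheaply. In this paper we ask whether the anchors are needed for that. Without them, the only efficient methods we know of are to learn each target separately, at total cost $O(mn)$, or to memorize the distinct targets, at total cost $O(mk+2^kn)$. Neither saves anything over a polynomial lifetime once $k\gg\log n$.

In Section~\ref{se:main} we remove both assumptions with one algorithm. For $k$ arbitrary metafeatures it runs in polynomial time and makes $O((m+n)k^2\log n)$ queries, and a variant starts from scratch at most $n$ times. For example, if $k=n^{0.1}$ and $m\ge n$, the average cost of a target falls from $n$ to $O(n^{0.2}\log n)$. In the overcomplete case we get a tradeoff. For each integer $c\ge1$, in time $\poly(n^c,m)$, all but $n^c$ targets are learned with $O(c^2s^{2-1/c}|M|^{1/c}\log n)$ queries each. These bounds do pay more per target than the anchored ones. In particular, the first is a factor $O(k\log n)$ above what is possible with unlimited computation, and we do not close this gap.

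The algorithm keeps a single positive definite matrix between tasks, and views each example as a subspace in the geometry that this matrix defines. Within a task it runs a matrix version of Winnow on these subspaces. The main point is that a long run of mistakes can be converted into an explicit direction in which the matrix is much smaller than a moment matrix of the hidden metafeatures. We correct the matrix in that direction, and a potential argument bounds the total correction.

In Section~\ref{se:apps} we apply this to learning from random examples, where each task may have its own product distribution, and to lossless encoding of superimposed images. In Section~\ref{se:proper} we show why the representation had to change. Without anchors, a learner that maintains monomials needs about $k^2$ of them even with unlimited time, and in polynomial time it can do little better than keeping all $n$ variables.

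\subsection{Related Work}

The model and the anchored results are from~\cite{BBV}. Later work on life-long learning treats weighted majority votes~\cite{PU}, linear features and one-hidden-layer networks~\cite{CLV}, and general classes given a routine for multi-task empirical risk minimization~\cite{WZV}. In our setting that routine would have to solve the set-basis problem. Balcan, Blum and Nagarajan~\cite{BBN} avoid anchors for decision trees and real-valued monomials, with the aim of saving feature evaluations. For real-valued monomials exponents add, so the targets lie in a $k$-dimensional space. This fails for Boolean monomials. Bairaktari et al.~\cite{BBTUZ} study efficient multi-task learning when the shared features are input variables.

If every example had exactly one variable set to $0$, our problem would be online completion of a matrix of margin complexity $O(k)$. For that problem $\tilde O((m+n)k^2)$ mistakes are known to suffice~\cite{HPP,LMHT}. A general negative example only reveals that \emph{one of} its zero variables is in the target, so it reveals no particular entry and those results do not apply. For overcomplete dictionaries, Hazan and Ma~\cite{HM} showed that improper learning can bypass hardness. Using sum-of-squares relaxations, they obtain codes of length $\tilde O(s^2|M|^{1/c}/\delta^2)$ that reconstruct i.i.d.\ vectors to average error $\delta$, from $n^{O(c)}$ samples. Our tradeoff has the same shape as theirs, but it is for exact learning of a worst-case sequence from counterexamples.

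Two of our tools are borrowed. For $c=1$, the algorithm used within a task is a variant of Warmuth's subspace version~\cite{War} of Winnow~\cite{Lit}. The potential used between tasks is the log-determinant divergence, familiar from metric learning~\cite{DKJSD} and online matrix prediction~\cite{Chr,LMHT}. The new ingredients are the nested operators of Lemma~\ref{lem:inner} and the link between the two tools in Lemma~\ref{lem:gain}.

\section{Preliminaries}

We identify a monomial with its set of variables, so that products become unions, and we assume $n\ge2$. For $x\in\{0,1\}^n$ let $S(x)=\{i:x_i=0\}$. The example $x$ is \emph{positive} for a target $T\subseteq[n]$ if $S(x)\cap T=\emptyset$, and \emph{negative} otherwise.

Targets $T_1,\ldots,T_m$ arrive one at a time. In an equivalence query the learner proposes an efficiently computable hypothesis, which need not be a conjunction. It is either told that the hypothesis equals the target or given an arbitrary counterexample. A correct hypothesis reveals $T$ through its values on the $n$ points with a single zero. Learning \emph{from scratch} means starting with the conjunction of all variables and deleting $S(x)$ after each counterexample $x$. This takes at most $n+1$ queries.

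Let $M$ be a set of monomials in which each variable occurs at most $d$ times, where $d\ge1$. Given an integer $s\ge1$, we call a target \emph{regular} if it is a union of at most $s$ members of $M$. When there are $k$ metafeatures and no further assumptions, we take $s=d=k$.

We write $A\preceq B$ if $B-A$ is positive semidefinite. We use two standard facts about self-adjoint operators~\cite{Bha}: $A\preceq B$ implies $\tr\,e^A\le\tr\,e^B$, and $\tr\,e^{A+B}\le\tr(e^Ae^B)$ (the Golden--Thompson inequality).

\section{Life-long Learning with Arbitrary Metafeatures}\label{se:main}

Fix an integer $c$ with $1\le c\le n$. The reader may take $c=1$ at first. Let $\cI$ be the family of nonempty subsets of $[n]$ of size at most $c$, and set
\[
N=|\cI|\le n^c,\qquad \tau=cN,\qquad \theta=\lceil\ln((2n+1)\tau)\rceil=O(c\log n),\qquad \rho=8c\,\theta\,s^{2-1/c}d^{1/c}.
\]
Up to a constant factor, $\rho$ will be our cost per target.

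We work in $\mathbb R^{\cI}$, with standard basis $(e_I)$. Our representation is a positive definite matrix $G$ whose diagonal entries are at most $2$. It defines an inner product $\langle\alpha,\beta\rangle=\alpha^\top G\beta$ and a norm $\|\cdot\|_G$. While a task is being learned $G$ is fixed, and \emph{orthogonality, projections and the order $\preceq$ all refer to this inner product}. To a set $S$ of variables we associate the subspace
\[
V_S=\mathrm{span}\{e_I: I\cap S\ne\emptyset\}.
\]

For the analysis, given a monomial $\mu$, let $\phi_\mu\in\{0,1\}^{\cI}$ be the indicator vector of the sets $I\subseteq\mu$. We will compare $G$ with the moment matrix
\[
G^*=\frac1d\sum_{\mu\in M}\phi_\mu\phi_\mu^\top,
\]
whose diagonal entries are at most $1$. If $\mu\subseteq T$, then the linear functional $v\mapsto\phi_\mu^\top v$ vanishes on $V_{S(x)}$ for every positive example $x$. So the learner can discard these subspaces, and look for directions in which the subspaces of negative examples accumulate. It measures accumulation by adding up projections, which have norm at most $1$ however many zeros an example has.

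\subsection{Learning One Target}

The state of the learner consists of a set $Z$ of variables known to be absent from the target, and the zero sets $S_1,\ldots,S_r$ of the negative counterexamples so far. Let $F$ be the orthogonal complement of $V_Z$, and let $\Pi$ be the projection onto $F$. For $L\subseteq[r]$ let $Q_L$ be the projection onto $\bigcap_{l\in L}V_{S_l}$, with $Q_\emptyset=\Id$. Define
\[
A_a=\sum_{L\subseteq[r],\,|L|=a}\Pi Q_L\Pi\quad(0\le a\le c),
\qquad
\Phi=\sum_{a=1}^c\tr\exp\left(A_a/\theta^{a-1}\right).
\]
We regard each $A_a$ as an operator on $F$, and take traces over $F$. In the end we will need only a bound on $A_c$. The lower levels are there because $A_{a-1}$ limits how much one example can add to $A_a$.

Let $\Delta(S)$ be the increase in $\Phi$ that would result from appending $S$ as $S_{r+1}$. Let $\hat\Delta(S)$ be an approximation to it with error at most $\tau/2$, computed as in the proof of Theorem~\ref{thm:main}. Algorithm~\ref{alg:inner} predicts ``negative'' when recording the example as negative would be expensive.

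\begin{algorithm}
{\bf Input}: representation $G$, budget $b\le n$, equivalence queries for a target $T$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $Z=\emptyset$ and $r=0$.
\item While $r<b$, propose the hypothesis that calls $x$ negative iff $\hat\Delta(S(x))>3\tau/2$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] If it is correct, halt with success.
\item[(b)] If the counterexample $x$ is positive for $T$, set $Z=Z\cup S(x)$.
\item[(c)] If it is negative for $T$, set $r=r+1$ and $S_r=S(x)$.
\end{itemize}
\item Halt with failure.
\end{enumerate}
\caption{Learning one conjunction with the current representation\label{alg:inner}}
\end{algorithm}

\begin{lemma}\label{lem:inner}
Throughout Algorithm~\ref{alg:inner} we have $A_a\preceq\theta^a\Pi$ for $0\le a\le c$, and the number of positive counterexamples so far is at most $4r+2$. Hence it makes at most $5r+3$ queries, where $r$ is the final value.
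\end{lemma}

\begin{proof}
We prove by induction that $\Phi\le(2r+1)\tau$. This gives the first claim: since $r\le n$ we get $\Phi\le e^\theta$, so for $a\ge1$ every eigenvalue of $X_a=A_a/\theta^{a-1}$ is at most $\theta$, while $A_0=\Pi$.

Initially $\Phi=cN=\tau$. On a negative counterexample with zero set $S$ we have $\hat\Delta(S)\le3\tau/2$, so $\Phi$ grows by at most $2\tau$.

Now consider a positive counterexample with zero set $S$, so that $\Delta(S)>\tau$. Let $P$ be the projection onto $\Pi V_S\subseteq F$. Appending $S$ would add to $A_a$ the positive semidefinite operator
\[
B_a=\sum_{L\subseteq[r],\,|L|=a-1}\Pi Q_{L\cup\{r+1\}}\Pi .
\]
Since $Q_{L\cup\{r+1\}}\preceq Q_L$, we have $B_a\preceq A_{a-1}\preceq\theta^{a-1}\Pi$. The range of $B_a$ lies in $\Pi V_S$, and so $B_a=PB_aP\preceq\theta^{a-1}P$. By the Golden--Thompson inequality,
\[
\tr\,e^{X_a+B_a/\theta^{a-1}}\le\tr\,e^{X_a+P}\le\tr(e^{X_a}e^P)=\tr\,e^{X_a}+(e-1)\,\tr(Pe^{X_a}).
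\]
Summing over $a$ gives
\begin{equation}\label{eq:mass}
\sum_{a=1}^c\tr(Pe^{X_a})\ge\frac{\Delta(S)}{e-1}>\frac\tau2 .
\end{equation}

What the algorithm actually does is add $S$ to $Z$. Since $V_{Z\cup S}=V_Z+V_S$, this replaces $F$ by the orthogonal complement $F'$ of $\Pi V_S$ in $F$. Thus $\Pi$ becomes $\Pi'=\Pi-P$, and $X_a$ becomes $X_a'=\Pi'X_a\Pi'$. Let $(f_j)$ be an orthonormal eigenbasis of $X'_a$ on $F'$. By Jensen's inequality,
\[
\tr_{F'}\,e^{X_a'}=\sum_je^{\langle f_j,X_af_j\rangle}\le\sum_j\langle f_j,e^{X_a}f_j\rangle=\tr\,e^{X_a}-\tr(Pe^{X_a}).
\]
By (\ref{eq:mass}), $\Phi$ drops by more than $\tau/2$. This completes the induction. Since $\Phi\ge0$, there can be at most $2(2r+1)$ such drops.
\end{proof}

\subsection{Improving the Representation}

Suppose that Algorithm~\ref{alg:inner} ends with $r\ge c$, and that we have since identified the target $T$. We can then explain each negative counterexample by choosing some $i_l\in S_l\cap T$, with repetitions allowed. For $L\subseteq[r]$ of size $c$ put $I_L=\{i_l:l\in L\}\in\cI$, and define
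\begin{equation}\label{eq:alpha}
\alpha=\Pi\sum_{|L|=c}e_{I_L},\qquad\qquad \gamma=\frac{\alpha^\top G^*\alpha}{\alpha^\top G\alpha}.
\end{equation}
We call $\gamma$ the \emph{gain} of the task. The learner can compute $\alpha$, though not $\gamma$. The next lemma says that a regular target can be expensive only if its gain is large. Lemma~\ref{lem:inner} forces $\alpha$ to be short under $G$. But many of the $i_l$ must share a metafeature, and this makes $\alpha$ long under $G^*$.

\begin{lemma}\label{lem:gain}
We have $\alpha\neq0$. If $T$ is regular and $r\ge\rho$, then $\gamma\ge(r/\rho)^c$.
\end{lemma}

\begin{proof}
For $\mu\subseteq T$ let $r_\mu=|\{l:i_l\in\mu\}|$. The vector $\alpha$ differs from $\sum_Le_{I_L}$ by an element of $V_Z$. Since $Z\cap T=\emptyset$, the functional $\phi_\mu^\top$ vanishes on $V_Z$. Therefore
\begin{equation}\label{eq:count}
\phi_\mu^\top\alpha=|\{L:|L|=c,\ I_L\subseteq\mu\}|=\binom{r_\mu}{c}.
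\end{equation}
Taking $\mu=T$ shows that $\alpha\ne0$.

We next bound the denominator of $\gamma$. The set $I_L$ meets $S_l$ for every $l\in L$, so $Q_Le_{I_L}=e_{I_L}$. Using $\Pi\alpha=\alpha$, the bound $\|e_I\|_G\le\sqrt2$, and Cauchy--Schwarz,
\[
\|\alpha\|_G^2=\sum_L\langle Q_L\alpha,e_{I_L}\rangle
\le\sqrt{2\binom rc}\Big(\sum_L\|Q_L\alpha\|_G^2\Big)^{1/2}
=\sqrt{2\binom rc}\,\langle\alpha,A_c\alpha\rangle^{1/2}.
\]
By Lemma~\ref{lem:inner}, $\langle\alpha,A_c\alpha\rangle\le\theta^c\|\alpha\|_G^2$. Hence $\alpha^\top G\alpha\le2\binom rc\theta^c\le2(r\theta)^c/c!$.

For the numerator, write $T$ as the union of a family $R\subseteq M$ with $|R|\le s$. Then $\sum_{\mu\in R}r_\mu\ge r$. The function $g(y)=\max(y-c,0)^{2c}/(c!)^2$ is convex and nondecreasing, vanishes at $0$, and is at most $\binom yc^2$ at integers $y\ge0$. Pad the list $(r_\mu)_{\mu\in R}$ with zeros to length $s$. By (\ref{eq:count}) and Jensen's inequality,
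\[
\alpha^\top G^*\alpha\ge\frac1d\sum_{\mu\in R}\binom{r_\mu}c^2\ge\frac sd\,g(r/s)\ge\frac{s}{d\,(c!)^2}\left(\frac r{2s}\right)^{2c},
\]
where the last step uses $r\ge\rho\ge2cs$. Dividing, and using $2\cdot c!\le(2c)^c$, we obtain
\[
\gamma\ge\frac{s}{2d\,c!}\left(\frac{r}{4s^2\theta}\right)^c\ge\frac sd\left(\frac r{8cs^2\theta}\right)^c=(r/\rho)^c,
\]
as desired.
\end{proof}

It is now natural to enlarge $G$ in the direction $\alpha$, and then restore the bound on its diagonal. Algorithm~\ref{alg:outer} does this by editing $H=G^{-1}$. The rounding serves only to keep the entries short. The algorithm has two modes. In \emph{eager} mode it uses budget $b=n$ and updates whenever $r\ge c$. In \emph{lazy} mode it uses a given budget $b$ with $c\le b\le n$, and updates only after a failure.

\begin{algorithm}
{\bf Input}: $n$, $c$, a mode and its budget $b$, equivalence queries for targets provided online.
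\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $H=\Id$. Throughout, $G$ denotes $H^{-1}$.
\item For each target $T$, run Algorithm~\ref{alg:inner}, and if it fails learn $T$ from scratch. Then, if the mode calls for an update:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] Compute $\alpha$ as in (\ref{eq:alpha}), from the final state of Algorithm~\ref{alg:inner}. Obtain $\beta$ by rounding each coordinate of $\beta_0=\alpha/(\sqrt2\,\|\alpha\|_G)$ down to a multiple of $1/(100N)$.
\item[(b)] Set $H=H-\beta\beta^\top$.
\item[(c)] While $G_{II}>2$ for some $I$, add $1/2$ to $H_{II}$.
\end{itemize}
\end{enumerate}
{\bf Output}: the conjunctions $T_1,\ldots,T_m$.
\caption{Life-long learning of conjunctions without anchors\label{alg:outer}}
\end{algorithm}

\begin{lemma}\label{lem:outer}
For any sequence of targets, $H$ stays positive definite. After $u$ updates, with gains $\gamma_1,\ldots,\gamma_u$, we have
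\[
\gamma_1+\cdots+\gamma_u\le8(u+N).
\]
Moreover, up to that time $\tr\,H\le8(u+N)$, and Step 2(c) has made at most $6(u+N)$ iterations in all.
\end{lemma}

\begin{proof}
Let $C=(G^*+\Id)/2$, so that $C_{II}\le1$, and consider
\[
\Psi=\tr(CH)-\ln\det H .
\]
Initially $\Psi\le N$. Since $\ln\lambda\le\lambda/e$ for $\lambda>0$, any positive definite $H$ satisfies $\Psi\ge(\frac12-\frac1e)\tr\,H\ge\frac18\tr\,H>0$.

Consider Step 2(b), and let $\xi=\beta-\beta_0$. We have $\|\xi\|_1\le1/100$, so the bounds on the diagonals give $\|\xi\|_G\le\sqrt2/100$ and $\xi^\top C\xi\le10^{-4}$. Thus $\beta^\top G\beta\le(1/\sqrt2+\sqrt2/100)^2<0.53$. It follows that $H$ stays positive definite, and that its determinant is multiplied by $1-\beta^\top G\beta>0.47$. Also $\beta_0^\top C\beta_0\ge\gamma/4$, so $\tr(CH)$ decreases by
\[
\beta^\top C\beta\ge\tfrac12\beta_0^\top C\beta_0-\xi^\top C\xi\ge\gamma/8-10^{-4}.
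\]
The change in $\Psi$ is therefore at most $\ln(1/0.47)+10^{-4}-\gamma/8\le1-\gamma/8$.

An iteration of Step 2(c) raises $\tr(CH)$ by at most $1/2$ and multiplies $\det H$ by $1+G_{II}/2>2$. So it lowers $\Psi$ by at least $\ln2-\frac12>\frac16$. After $u$ executions of Step 2(b) and $v$ iterations of Step 2(c), we thus have
\[
\tfrac18\tr\,H\le\Psi\le N+u-\tfrac18(\gamma_1+\cdots+\gamma_u)-\tfrac16v .
\]
Gains are nonnegative, so all the claims follow. In particular Step 2(c) terminates, and every task begins with $G_{II}\le2$ for all $I$.
\end{proof}

\subsection{The Total Number of Queries}

Combining the three lemmas gives our main result. Recall that $\rho=O(c^2s^{2-1/c}d^{1/c}\log n)$.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:outer} is deterministic and exactly learns any sequence of $m$ conjunctions, with $O(n)$ queries each, in total time $\poly(n^c,m)$. For every $M$, $s$ and $d$ as above, the following hold.
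\begin{enumerate}\setlength{\itemsep}{0pt}
\item In eager mode, the regular targets take $O\big(\rho\,(m+n\,m^{1-1/c})\big)$ queries in total.
\item Suppose that all targets are regular and $16\rho\le n$. In lazy mode with $b=\lceil16\rho\rceil$, at most $n^c$ targets are learned from scratch, and each of the others takes $O(\rho)$ queries.
\end{enumerate}
\end{theorem}

If $16\rho>n$, then learning from scratch already costs only $O(\rho)$ queries.

\begin{proof}
Let $r_t$ be the final value of $r$ on target $t$. By Lemma~\ref{lem:inner} this target takes at most $5r_t+3$ queries, plus $n+1$ in case of failure.

In eager mode a failure means $r_t=n$, so target $t$ always takes $O(r_t+1)$ queries. The targets with $r_t<\rho$ contribute $O(\rho m)$. Let $\mathcal B$ be the set of regular targets with $r_t\ge\rho$. Each of these causes an update, so Lemmas~\ref{lem:gain} and~\ref{lem:outer} give $\sum_{t\in\mathcal B}(r_t/\rho)^c\le8(m+n^c)$. By H\"older's inequality,
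\[
\sum_{t\in\mathcal B}r_t\le\rho\,m^{1-1/c}\big(8(m+n^c)\big)^{1/c}\le8\rho\,(m+n\,m^{1-1/c}).
\]
In lazy mode every update has gain at least $16$. If there are $u$ updates then $16u\le8(u+N)$, so $u\le N\le n^c$.

It remains to check the running time. The entries of $H$ are multiples of $(100N)^{-2}$ and are at most $\tr\,H\le8(m+N)$ in absolute value, so they have $O(\log(m+N))$ bits. Each $Q_L$, as well as $\Id-\Pi$, projects onto a coordinate subspace. It therefore equals $E(E^\top GE)^{-1}E^\top G$, where the columns of $E$ are the relevant basis vectors. Each $A_a$ has at most $n^c$ terms. So $A_a$, $\alpha$ and $\beta$ are rational and can be computed exactly in polynomial time.

Finally, $\tr\,e^{X_a}=\sum_{j\ge0}\tr(\Pi X_a^j)/j!$. The bound $B_a\preceq\theta^{a-1}P$ holds for every $S$, so the eigenvalues of $X_a$ lie in $[0,\theta+1]$ both before and after appending $S$. Truncating the series after $O(\theta)$ terms then gives an error of at most $1/4$ per eigenvalue, hence at most $\tau/4$ in each of the two values of $\Phi$. We take $\hat\Delta(S)$ to be the difference of the truncated values.
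\end{proof}

Taking $c=1$ and $s=d=k$ removes the anchor variables. Taking $d=|M|$ and a large constant $c$ removes the anchor sets.

\begin{corollary}\label{cor:k}
Any sequence of $m$ products of $k$ unknown monomials can be learned in polynomial time, without knowledge of $k$, using $O((m+n)k^2\log n)$ equivalence queries. If $k$ is known, one can instead ensure that all but $n$ of the targets take $O(k^2\log n)$ queries each.
\end{corollary}

\begin{corollary}\label{cor:sparse}
Fix $a,\eta>0$, and let $s$ be known. Suppose each target is a product of at most $s$ members of an unknown set of at most $n^a$ monomials. Then the sequence can be learned in polynomial time so that all but $n^{\lfloor a/\eta\rfloor+1}$ targets take $O(s^2n^\eta)$ equivalence queries each.
\end{corollary}

\begin{note}
For $k\le\min(m,n)$, the optimal deterministic bound with unlimited time is $\Theta((m+n)k)$. The halving algorithm achieves it, as there are at most $2^{nk+mk}$ possible sequences. Conversely, the first $k$ targets may be arbitrary, which forces $nk$ queries, or all targets may be arbitrary on $k$ variables, which forces $mk$. Our bound for $c=1$ is $O((m+n)sd\log n)$, which is $O((m+n)k\log n)$ whenever $sd=O(k)$.
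\end{note}

\begin{note}
Eager mode does not use $M$, $s$ or $d$, so its guarantee holds for all choices of them at once. In particular it tolerates unrelated targets. Each costs $O(n)$ queries itself, and affects the bound for the others only by being counted in $m$.
\end{note}

\section{Applications}\label{se:apps}

We first turn to random examples. For $k$ anchored metafeatures, balanced targets and one product distribution shared by all tasks, \cite{BBV} use $\tilde O((mk+n^3)/\epsilon)$ labels. With $c=1$ the next theorem uses $\tilde O((mk^2+n^2)/\epsilon)$ labels, needs no anchors, and lets the distribution change from task to task. The treatment of variables that are rarely zero follows~\cite{BBV}.

\begin{theorem}
Suppose all targets are regular, with $s$ and $d$ known. Suppose task $t$ has a product distribution $\cD_t$ under which $T_t$ is positive with probability at least a fixed constant $p>0$. Given unlabeled examples and the ability to request their labels, with probability $1-\delta$ we can learn every target to error $\epsilon$ using
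\[
O\left(\frac{m\rho+n^{c+1}}{\epsilon}\log\frac{mn}\delta\right)
\]
labels, in time $\poly(n^c,m,1/\epsilon,\log(1/\delta))$.
\end{theorem}

\begin{proof}
Write $\ell=\log(mn/\delta)$. For each task, draw $O(n\ell/\epsilon)$ unlabeled examples and let $J$ be the set of variables that are zero in at least an $\epsilon/(4n)$ fraction of them. By Chernoff bounds, except with probability $\delta/(3m)$, we have $\Pr[x_i=0]\ge\epsilon/(8n)$ for all $i\in J$ and $\Pr[x_i=0]\le\epsilon/(2n)$ for all $i\notin J$. Let $\cD'$ be $\cD_t$ conditioned on $S(x)\subseteq J$, an event of probability at least $1-\epsilon/2$. It suffices to achieve error $\epsilon/2$ under $\cD'$.

Run Algorithm~\ref{alg:outer} in lazy mode. Answer each query by looking for a counterexample among $O(\ell/\epsilon)$ fresh labeled examples from $\cD'$. If there is none, output the hypothesis and go to the next task. There are at most $5n+3$ queries, so the chance of accepting a hypothesis of error more than $\epsilon/2$ is at most $\delta/(3m)$.

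If Algorithm~\ref{alg:inner} fails, draw $O(n\ell/\epsilon)$ labeled examples from $\cD'$. For each $i\in J\setminus T_t$, by independence, an example is positive and has $x_i=0$ with probability at least $p\epsilon/(8n)$. So, except with probability $\delta/(3m)$, deleting from $J$ the zeros of the positive examples leaves exactly $T_t\cap J$. This conjunction has no error under $\cD'$. Since every $S_l\subseteq J$, it also lets us choose $i_l\in S_l\cap T_t$, which is all that the update and Lemma~\ref{lem:gain} require. As in Theorem~\ref{thm:main}, there are then at most $n^c$ failures, and the bound follows. If $16\rho>n$, we use the procedure of this paragraph on every task, without updates.
\end{proof}

A target can also be read as a black-and-white image obtained by superimposing pieces from $M$. Our algorithm then gives a one-pass lossless code, though not a network of AND and OR gates as in~\cite{BBV}. For $c=1$ such a code also follows from online matrix completion~\cite{HPP}.

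\begin{corollary}
Any stream of $m$ regular images can be encoded and exactly decoded online, in time $\poly(n^c,m)$, using $O(\rho\,(m+n\,m^{1-1/c})\log n)$ bits in total.
\end{corollary}

\begin{proof}
Both sides run Algorithm~\ref{alg:outer} in eager mode. The encoder answers each query with a counterexample having a single zero, and sends the position of that zero. If there is no such counterexample it sends a stop symbol, and the decoder reads the image off the hypothesis. On failure it sends all $n$ bits. Either way both sides can perform the update, and image $t$ costs $O((r_t+1)\log n)$ bits. Now sum as in Theorem~\ref{thm:main}.
\end{proof}

\section{The Limits of Monomial Representations}\label{se:proper}

The anchor-variable algorithm of~\cite{BBV} rests on the following game. In each round the learner proposes at most $K$ monomials. The adversary then presents a target, and the learner pays $1$ unless the proposal \emph{generates} it, meaning that it is a union of proposed monomials. The whole sequence must be generated by some $k$ monomials. With anchors, $K=k$ gives total cost at most $n^2+k$. With $K\ge n$ the game is trivial. We show that without anchors there is a threshold near $K=k^2$, and that no efficient learner comes close to it.

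We need Bassalygo's bound for superimposed codes (see~\cite{DR}), whose short proof we include.

\begin{lemma}\label{lem:bas}
If $K$ subsets of $W$ generate $W\setminus Y$ for every $Y\subseteq W$ with $|Y|<q$, then $K\ge\min\big(|W|,\binom{q+1}2\big)$.
\end{lemma}

\begin{proof}
We use induction on $q$, the case $q=0$ being trivial. If some $i\in W$ lies in at least $q$ of the sets, remove $i$ and these sets. The remaining sets satisfy the hypothesis for $W\setminus\{i\}$ and $q-1$. So $K-q\ge\min(|W|-1,\binom q2)$, which suffices. Otherwise each $i$ lies in fewer than $q$ sets. One of these must be $\{i\}$. If not, we could form $Y$ by taking an element other than $i$ from each of them, and $W\setminus Y$ would not be generated. So $K\ge|W|$.
\end{proof}

The proof of the next theorem combines this with standard sampling arguments. Similar ones appear in Alon's work on covering graphs~\cite{Alon}, and Hrube\v s~\cite{Hru} studies the related question of when small submatrices witness non-negative rank.

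\begin{theorem}\label{thm:proper}
Consider the above game with no anchor assumption.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item With $K=k(k+1)$ and unlimited time, total cost at most $nk$ is achievable.
\item Let $1\le K<n$ and $q=\lceil\sqrt{2K}\rceil$. Every learner can be forced to pay in each of $m$ rounds, for any $m<e^{k/(eq)}/(K+1)$.
\item Fix $a\ge1$ and $0<\eta\le1$. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time learner with $K\le k^an^{1-\eta}$ has total cost $\poly(n,k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), let $\mathcal V$ be the set of $k$-tuples of monomials that generate all targets paid for so far. Call a set popular if more than half of the tuples in $\mathcal V$ generate it. A tuple generates at most $2^k$ sets, so fewer than $2^{k+1}$ sets are popular. If we draw $k+1$ independent uniform tuples from $\mathcal V$, each popular set is missed by all of them with probability less than $2^{-(k+1)}$. Hence some $k+1$ tuples together generate every popular set, and we propose their monomials. Each payment at least halves $\mathcal V$, which starts with $2^{nk}$ elements and never becomes empty.

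For (2), let $W=[K+1]$. Proposed monomials not contained in $W$ are of no use for targets inside $W$. Since $\binom{q+1}2>K$, Lemma~\ref{lem:bas} shows that each proposal fails to generate some $W\setminus Y$ with $|Y|<q$, and the adversary presents that target. We must check that the $m$ resulting targets are generated by $k$ monomials. Choose $k$ independent random subsets of $W$, including each variable with probability $1/q$. For a target $T$ and $i\in T$, a random subset contains $i$ and is contained in $T$ with probability at least $\frac1q(1-\frac1q)^{q-1}\ge\frac1{eq}$. So the probability that some pair $(T,i)$ is covered by none of the $k$ subsets is at most $m(K+1)e^{-k/(eq)}<1$.

For (3), the fewest monomials generating a given family of subsets of $[n]$ equals the fewest bicliques covering the edges of its incidence graph. Chalermsook et al.~\cite{CHHK} proved that for every fixed $\zeta>0$ this is NP-hard to approximate within $\nu^{1-\zeta}$, where $\nu\ge n$ is the number of vertices. Given a family, run the supposed learner for each $k\le n$, always presenting a member that its proposal fails to generate. Stop when there is no such member or the polynomial bounds are exceeded. When $k$ is the optimum, this ends with a generating set of size at most $k^an^{1-\eta}$. Output the smallest generating set found, or the $n$ singletons if they are fewer. The approximation ratio is at most $\min(n/k,\,k^{a-1}n^{1-\eta})\le n^{1-\eta/a}$, so $\mathrm P=\mathrm{NP}$.
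\end{proof}

Thus for $K=k<n$, dropping the anchors raises the cost of the game from at most $n^2+k$ to at least $2^{\Omega(\sqrt k)}$. More generally, cost $\poly(n)$ with $K<n$ requires $K=\Omega(k^2/\log^2n)$. By contrast, Corollary~\ref{cor:k} has at most $n$ expensive targets and runs in polynomial time.

\section{Discussion and Open Problems}

Anchors make it possible to recover monomial metafeatures, but we have seen that a learner can profit from metafeatures that it cannot recover. Three questions remain. The first is whether $\tilde O(k)$ queries per target, plus $\poly(n)$ overall, can be achieved in polynomial time. Raising $c$ does not help our bound here, since $s^{2-1/c}d^{1/c}=k^2$ when $s=d=k$. The second concerns the overcomplete case with $|M|=\poly(n)$. Taking $c=\Theta(\log n)$ gives $O(s^2\log^3n)$ queries per target, but the running time and the number of exceptions become quasi-polynomial, and we do not know if this is necessary. Finally, our update needs to explain each negative counterexample by a variable of the target. Equivalence queries and product distributions allow this. It would be interesting to know what can be done when each task has its own arbitrary distribution, so that no such variable need ever be identifiable.

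\end{document}
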